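# An $O(\gamma^{-1}\log^3 p)$-Approximation for Placing and Orienting $p$ Convex Facilities That Obstruct Travel on an Open Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the simultaneous placement (location and orientation) of $p$ finite-size facilities on an unbounded floor with no fixed barriers or users. Each facility is a convex polygon with one server in the interior of an edge, and each is a barrier to all travel. The cost is the flow-weighted sum of shortest feasible rectilinear distances between servers. Suppose that the edge containing each server extends on both sides of it for at least $\gamma$ times the diameter of the facility. We give a deterministic polynomial-time $O(\gamma^{-1}\log^3p)$-approximation. The ratio is $O(\log^3p)$ for rectangles of any sizes and aspect ratios that are served at the midpoint of a long side. The algorithm uses two orientations but is compared with an optimum that may use all angles. The exponent of $\gamma$ is best possible: for all constants $c$ and $\epsilon>0$, the ratio $p^c\gamma^{-(1-\epsilon)}$ is NP-hard to attain.

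**Keywords:** Facility Layout, Barriers to Travel, Approximation Algorithms.

## 1 Introduction

Savaş, Batta and Nagi (2002) extend the barrier location model of Larson and Sadiq (1983) to a facility of finite size. Such a facility has an orientation, is reached through a server on its boundary, and lengthens the trips of others. They analyze one new facility, and their motivation is the layout of departments in a plant. When a plant is designed, however, all departments are new. Each obstructs the others, and the distances depend on the entire solution.

This dependence cannot be neglected even in a coarse approximation. Take three $2\times t$ rectangles, each served at the midpoint of a long side. When they are stacked, their servers are within $O(t)$ of one another. Yet in every layout, two of the servers are at travel distance more than $1/2$ (see Lemma 2). Ignoring obstruction can therefore understate the optimal cost by an unbounded factor.

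Later work on the finite-size model treats variable input/output points (Wang, Bhadury and Nagi 2002) and the center objective (Sarkar, Batta and Nagi 2007). Closest to our problem, Date and Nagi (2024) place several axis-parallel rectangles optimally in an existing layout, in time exponential in their number. Norman, Arapoglu and Smith (2001) give a heuristic for layout with travel along department boundaries, and Anjos and Vieira (2017) survey optimization methods for layout. Performance guarantees are known for assigning unit cells to grid points without obstruction. For that problem Even et al. (2000) obtain the ratio $O(\log p\log\log p)$, and Rotter and Vygen (2013) obtain $O(\log p)$. Gupta and Sidiropoulos (2014) show that fixing some cells makes a polynomial ratio unavoidable. We know of no earlier polynomial-time guarantee for a layout model in which arbitrarily many facilities obstruct travel.

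We give such a guarantee for convex facilities on an open floor, each with one server. The ratio is $O(\gamma^{-1}\log^3p)$, where $\gamma>0$ measures the straight wall on either side of a server (Theorem 2). It does not otherwise depend on the sizes or the thinness of the facilities. The exponent of $\gamma$ cannot be reduced unless P = NP (Theorem 3), and under the Small-Set Expansion Hypothesis some dependence on $p$ is also necessary (Theorem 4). From the work on unit cells we borrow the plan of rounding a fractional metric with a tree embedding and a space-filling curve. Our contribution is a way to certify, and to provide, the space that obstruction consumes.

Section 2 defines the problem. We collect known results in §3.1 and outline the method in §3.2. Section 3.3 contains the geometry, §3.4–§3.6 analyze a prescribed hierarchy of distances, and §3.7 gives the algorithm. Section 4 proves the hardness results.

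## 2 Problem Definition

There are $p$ ***facilities*** $H_1,\dots,H_p$, each a convex polygon with nonempty interior. The ***server*** $s_i$ lies in the relative interior of an edge of $H_i$, called its ***front***. Each facility is given by rational vertices in a frame with $s_i$ at the origin and the front on the $x$-axis. Each unordered pair of facilities has a rational flow $w_{ij}\ge0$.

A ***layout*** translates and rotates the facilities so that their interiors are disjoint. A path is feasible if it avoids all interiors. Travel along boundaries, including shared ones, is permitted. Let $d_{ij}$ be the least rectilinear length $\int|dx|+|dy|$ of a feasible path from $s_i$ to $s_j$. The vector $d$ satisfies the triangle inequality, and $d_{ij}$ is at least the Euclidean distance $|s_i-s_j|$. The ***layout problem*** is to minimize
$$\sum_{i<j}w_{ij}d_{ij}.$$
We denote the infimum by OPT.

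Let $f_i$ be the distance from $s_i$ to the nearer end of its front. The ***frontage*** of the instance is
$$\gamma=\min_i\,f_i/\operatorname{diam}H_i .$$
Rectangles served at the midpoint of a long side have $\gamma\ge1/\sqrt8$, however thin they are.

## 3 Determining a Provably Good Layout

### 3.1 Preliminaries

An *ultrametric* is a metric with $U_{ik}\le\max(U_{ij},U_{jk})$. Two of its balls are either disjoint or nested. We use three known results.

**Result 1** (Fakcharoenphol, Rao and Talwar 2004): Given a metric $d$ on $p$ points and weights $w\ge0$, one can find in deterministic polynomial time an ultrametric $U\ge d$ with $\sum w_{ij}U_{ij}=O(\log p)\sum w_{ij}d_{ij}$.

**Result 2** (Grötschel, Lovász and Schrijver 1988): Suppose a polyhedron is defined by inequalities of known bounded encoding length and is given by a separation oracle. The ellipsoid method finds a point in it, or proves it empty, in oracle-polynomial time.

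**Result 3** (see Sagan 1994): Let $g>0$ and $\nu(x)=\sqrt x+x/g$. Traverse the successive $g\times g$ squares of the half-strip $[0,\infty)\times[0,g]$ by Hilbert's curve, starting at the origin and parametrizing by area. The resulting curve $\varphi$ maps the intervals $[jg^24^{-m},(j+1)g^24^{-m}]$ onto distinct grid squares of side $g2^{-m}$, for $m\ge0$. Moreover $|\varphi(x)-\varphi(y)|=O(\nu(|x-y|))$.

Throughout, $\Lambda=\lceil\log_2 2p\rceil$, and $b\ge2^{10}$ is an integer constant fixed in §3.5. A *plate* is a rectangle $[-L,L]\times[-t,0]$ with its server at the origin, where the *half-length* $L$ is an integer power of $b$ and the *depth* satisfies $0<t\le L/b$.

**Lemma 1** *Each $H_i$ contains a plate $P_i$ with the same server such that $H_i\subseteq\lambda P_i$, where $\lambda=2b^2/\gamma$.*

**Proof:** Let $H_i$ lie below the $x$-axis and reach depth $q$. Let $D$ be the largest absolute coordinate of a vertex, so that $H_i\subseteq[-D,D]\times[-q,0]$ and $f_i/D\ge\gamma$. The triangle spanned by $(\pm f_i,0)$ and a deepest vertex contains $[-f_i/2,f_i/2]\times[-f_iq/(4D),0]$. Take for $L$ the largest power of $b$ not exceeding $f_i/2$, and take $t=Lq/(bD)$. Then $D/L\le q/t=bD/L\le2b^2/\gamma$. □

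A layout of the facilities gives a layout of the plates of no greater cost. Conversely, a layout of the plates, dilated by $\lambda$, has room for the facilities. At the price of a factor $O(1/\gamma)$, we may thus assume that all facilities are plates, with half-lengths $L_i$ and depths $t_i$.

### 3.2 The Approach

Suppose an ultrametric $U$ prescribes a target distance for each pair of plates. We will either build a layout that meets every target within a factor $O(\Lambda^2)$, or find a linear inequality that holds for all layouts and excludes $U$. Results 1 and 2 turn this alternative into an algorithm, in the round-or-cut manner of Carr et al. (2000).

The difficulty is that the area of a plate does not measure the space it consumes. Small plates that must be near its server hold other long plates away from its front, so it behaves as a deeper plate. These small plates are deepened in turn by smaller ones, and so on. We compute the resulting depths recursively in §3.4. We then show that they suffice (§3.5), and that they are needed even when rotations are arbitrary (§3.6).

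### 3.3 The Space in Front of a Plate

Fix any layout of plates. The *front half-plane* of plate $k$ is the closed half-plane, bounded by the line of its front, that does not contain the plate. Its *normal* is the unit normal pointing into this half-plane. Its *back line* contains the side opposite the front. Within distance less than $L_k$ of $s_k$, the plate coincides with an infinite strip. This gives the following fact.

(∗) *A connected set that avoids the interior of $P_k$ and stays at distance less than $L_k$ from $s_k$ lies either in the front half-plane of $k$ or in the closed half-plane behind its back line.*

Plates $i$ and $k$ *face each other* if each server is in the front half-plane of the other plate and $|s_i-s_k|\le\frac12\min(L_i,L_k)$. By (∗), this holds whenever $d_{ik}\le\frac12\min(L_i,L_k)$.

**Lemma 2** *The normals of two plates that face each other make an angle greater than $120^\circ$. Hence no three plates face one another pairwise.*

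**Proof:** If the normals are equal, the front lines coincide and the plates overlap. If the angle is in $(0^\circ,120^\circ]$, the front half-planes meet in a wedge of opening at least $60^\circ$, with one server on each side. The apex is within $|s_i-s_k|/\sin60^\circ<\min(L_i,L_k)$ of both servers, so it is interior to both fronts. Near the apex the plates are half-planes with normals that are not opposite, and again they overlap. Finally, two of any three directions make an angle of at most $120^\circ$. □

The *yard* $Y_i$ is the set of points reachable from $s_i$ by a path that stays within distance $L_i/16$ of $s_i$ and avoids the interiors of all plates of half-length at least $L_i$. By (∗), it lies in the front half-plane of $i$. Let $a_i$ be its greatest height above the front, and let $E_i=t_i+a_i$. Then $a_i\le L_i/16$ and $E_i\le L_i/8$. We say that $j$ is *nested* in $i$ if $L_j<L_i$ and $d_{ij}\le L_i/32$.

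**Lemma 3** *(a) If $j$ is nested in $i$, then $P_j\cup Y_j\subseteq Y_i$ and $a_i\ge E_j$.*

*(b) If $k\ne i$ and $L_k\ge L_i$, then $a_i\le2d_{ik}$. If also $d_{ik}\le L_i/16$, the two normals are opposite up to an angle $\theta<60^\circ$ with $\sin\theta\le2d_{ik}/L_i$.*

**Proof:** (a) The set $P_j\cup Y_j$ is path-connected and lies within $2L_j\le L_i/32$ of $s_j$. It avoids the interiors of all plates of half-length at least $L_i$, so it is contained in $Y_i$. Consider the triangle spanned by the back side of $P_j$ and a highest point of $Y_j$. Its base is its longest side, so its least width in any direction is its height $E_j$. It lies in a strip of width $a_i$.

(b) If $d_{ik}>L_i/16$, then $a_i<d_{ik}$. Otherwise the plates face each other, so $\theta<60^\circ$. Apply (∗) for plate $i$ to a shortest path from $s_i$ to $s_k$ together with the part of the front of $k$ within $L_i/2$ of $s_k$. This segment lies above the front line of $i$, and its midpoint has height at most $d_{ik}$. Hence $(L_i/2)\sin\theta\le d_{ik}$.

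Next, $Y_i$ contains $s_k$ and lies within $L_i/8$ of it. By (∗) for plate $k$, it lies in the front half-plane of $k$. Therefore $a_i\le d_{ik}+(L_i/8)\tan\theta\le2d_{ik}$. □

The next lemma says that plate $j$ consumes an area of order $L_jE_j$.

**Lemma 4** *There is a constant $c_1\ge1$, independent of $b$, with the following property. Let $J$ be a set of plates, $z$ a plate, $r>0$, and $\rho\ge\Lambda r+\max_{j\in J}L_j$. Then*
$$\sum_{j\in J}\frac{L_jE_j}{(1+d_{zj}/r)^3}\le c_1\rho^2 .$$
*If every plate of $J$ is nested in $i$, the same sum is at most $c_1\rho\,a_i$.*

**Proof:** Let $\Delta_j$ be the triangle whose base is the central segment of length $L_j/4$ of the back side of $P_j$, and whose apex is a highest point of $Y_j$. It has area $L_jE_j/8$ and lies within $L_j/4$ of $s_j$.

Suppose that $L_j=L_k=L$, $j\ne k$, and that $\Delta_j$ and $\Delta_k$ have a common interior point. Then $|s_j-s_k|\le L/2$. Apply (∗) for plate $k$ to the union of $Y_j$ and the part of $P_j$ within $L/4$ of $s_j$. The convex hull of this set contains $\Delta_j$, and hence a point strictly in front of the back line of $k$. So the set lies in the front half-plane of $k$, and it contains $s_j$. By symmetry, $j$ and $k$ face each other. By Lemma 2, *no point is interior to three triangles of the same half-length.*

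Let $J_R=\{j\in J:d_{zj}\le R\}$. Its triangles of half-length $L$ lie in a disc of radius $R+L$. These plates therefore contribute at most $16\pi(R+L)^2$ to $\sum L_jE_j$. In the nested case the triangles also lie in a strip of width $a_i$, so the contribution is at most $32(R+L)a_i$.

We use these bounds for $L>R/p$. At most $\Lambda$ half-lengths lie in $(R/p,R]$, and the larger ones give a geometric series. For $L_j\le R/p$ we use $E_j\le L_j$, or $E_j\le a_i$ in the nested case. Taking $R=2^mr$ with $m\ge0$, we obtain
$$\sum_{j\in J_R}L_jE_j=O(4^m\rho^2),\qquad\text{respectively}\qquad O(2^m\rho\,a_i).$$
A plate that first enters $J_{2^mr}$ at index $m$ has $(1+d_{zj}/r)^{-3}\le8^{1-m}$. Summing over $m$ completes the proof. □

### 3.4 Three Tests for an Ultrametric

Let $U$ be an ultrametric on the plates, and let $B_i=\{j:\Lambda U_{ij}\le L_i/b\}$.

**Test 1:** Each $B_i$ contains at most two plates of half-length at least $L_i$.

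Assume that this test is passed. A *proper module* is a pair $M=(B_i,L_i)$, regarded as the set $B_i$ with *level* $\ell(M)=L_i$. We add a *leaf* module $\{i\}$ of level $0$ for each plate, and a *root* module of level $\infty$ containing all plates. The modules that contain a given plate have distinct levels and increase with the level. Thus the modules form a rooted tree, and the children of a module partition it.

A member $k$ of $M$ is *long* if $L_k\ge\ell(M)$. It is an *owner* if $L_k=\ell(M)$, and an *anchor* if $L_k>\ell(M)$. A proper module has at least one owner and at most two long members, hence at most one anchor. A long member of $M$ is the anchor of the child containing it. Conversely, if $k$ is the anchor of a child $N$ of $M$, then $(B_k,L_k)$ is an ancestor of $N$, so $k$ is long in $M$.

For proper $M$, let $t(M)$ be the total depth of its owners. Its *head* $i(M)$ is an owner of greatest depth, so $t_{i(M)}\ge t(M)/2$.

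A *group* in $M$ is a set $S$ of at least two children of $M$ whose union is a ball of $U$. Let $U(S)$ be the diameter of this union. If $x$ and $y$ lie in different children, the smallest ball containing them is the union of a group $S$ with $U(S)=U_{xy}$. Each proper $N\in S$ is a ball of radius $\ell(N)/(b\Lambda)$ that omits a point of the union. Hence
$$\ell(N)\le b\Lambda U(S)\qquad\text{for all }N\in S.\tag{1}$$

We define heights from the leaves upward. A leaf has $e=0$. For a group $S$ and a proper module $M$, put
$$A(S)=\sum_{N\in S}\ell(N)e(N),\qquad\rho(S)=\Lambda U(S)+\max_{N\in S}\ell(N),$$
$$g(M)=\max\Big\{\max_N e(N),\ \max_S\frac{A(S)}{K\rho(S)}\Big\},\qquad e(M)=g(M)+t(M).$$
Here $N$ ranges over the children of $M$ and $S$ over its groups. The constants are
$$c_2=2^{18},\qquad\kappa=4c_2,\qquad K=4\kappa c_1c_2,$$
and they do not depend on $b$. The number $g(M)$ will be the height of the strip in front of the long members of $M$.

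**Test 2:** $A(S)\le K\rho(S)^2$ for every group, including those in the root.

**Test 3:** $g(M)\le KU_{ik}$ whenever $M$ has two long members $i$ and $k$.

There are $O(p)$ modules, each with $O(p)$ groups, so the tests take polynomial time.

### 3.5 The Ultrametric Passes the Tests

Thin boxes are obstacles to one another, so we collect them into stacks before following Hilbert's curve.

**Lemma 5** *Let $g>0$, and let $Q_1,\dots,Q_n$, with $n\le p$, be axis-parallel boxes. Suppose the width $v_j$ of $Q_j$ is four times a power of $b$, and its height is in $(0,\min(v_j,g)]$. For an interval $I$ of indices, let $v(I)$ be the largest width and $\alpha(I)$ the total area. In polynomial time the boxes can be translated into $[0,\infty)\times[0,g]$, with disjoint interiors and with $Q_1$ at the origin, so that:*

*(a) for $I=[j,k]$, a path of length $O(\Lambda v(I)+\nu(\alpha(I)))$ joins the lower left corners of $Q_j$ and $Q_k$ within the half-strip and avoids the interiors of the boxes;*

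*(b) all boxes and paths lie within $O(v([1,n])+\nu(\alpha([1,n])))$ of the origin.*

*The implied constants do not depend on $b$.*

**Proof:** Let $\mu(v)=v\min(v,g)$. Then $\mu(bv)\ge b\mu(v)$ and $\nu(\mu(v))\le2v$. Scan the boxes in order. Put $Q_j$, of width $v$, on top of the most recent stack of width $v$, whose first box is $Q_f$, say. Start a new stack instead if there is no such stack, or if one of the following holds:

(i) the height of the stack would exceed $\min(v,g)$;

(ii) $\alpha([f+1,j])>\Lambda\mu(v)$;

(iii) a wider stack has been started since $Q_f$.

For an interval $I$, let $X(I)$ be the sum of $\mu(v)$ over the stacks started in $I$, and let $v^*$ be the greatest width of such a stack. We claim that
$$X(I)\le4\mu(v^*)+10\alpha(I).\tag{2}$$
The first stacks of each width in $I$ contribute at most $2\mu(v^*)$ in total. Every other start is due to (i), (ii) or (iii), with $f\in I$.

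In case (i), the boxes of width $v$ in $[f,j]$ have area more than $\mu(v)$. Each box is counted at most twice, so these starts contribute at most $2\alpha(I)$.

In case (ii), width $v$ contributes at most $\min(p\mu(v),\alpha(I)/\Lambda)$, and nothing if $\mu(v)>\alpha(I)/\Lambda$. At most $\Lambda$ widths have $\alpha(I)/(\Lambda p)<\mu(v)\le\alpha(I)/\Lambda$, and the smaller ones give a geometric series. The total is at most $3\alpha(I)$.

In case (iii), each stack causes at most one start of each smaller width. The total is at most $X(I)/(b-1)\le X(I)/2$. This proves (2).

Now give each stack a *block* along the curve $\varphi$ of Result 3, in the order in which the stacks were started. If $v\le g$, the block is the next unused grid square with side in $[v,2v)$. If $v>g$, it is the union of the next $\lceil v/g\rceil$ unused $g\times g$ squares. In either case the parameter of the curve advances by at most $8\mu(v)$. Put each stack in the lower left corner of its block. Then (2) places all blocks within the bound in (b).

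Let the stacks of $Q_j$ and $Q_k$ start at $f$ and $f'$. By (ii), (iii) and (2), both $X([f,j])$ and $X([f',k])$ are $O(\Lambda\mu(v(I)))$. Every stack between these two starts in $[f,j]\cup I\cup[f',k]$. The two blocks thus lie in a parameter interval of length $O(\Lambda\mu(v(I))+\alpha(I))$. Their lower left corners are therefore at distance $O(\Lambda v(I)+\nu(\alpha(I)))$.

Join these corners by a vertical and a horizontal segment, and replace each passage through a block by the shorter route around it. For a square block this at most doubles the length of the passage. A nonsquare block has full height and is wider than it is high. It can only be crossed horizontally from end to end, so the same bound holds. Finally, each box reaches the corner of its block along the left side of its stack. □

**Lemma 6** *If $U$ passes the three tests, we can construct in polynomial time a layout with horizontal fronts and $d_{xy}=O(\Lambda^2U_{xy})$ for all $x,y$.*

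**Proof:** A group in a proper module $M$ of level $\ell$ has $\rho(S)\le2\ell/b$. By Test 2 and induction, $g(M)\le2\ell/b$ and $e(M)\le4\ell/b\le\ell$.

We construct for each proper module $M$ a box of width $4\ell(M)$ and height $e(M)$ with these properties:

1. It contains all members of $M$ except the anchor. The server of the anchor, if there is one, is a point on its bottom side.
2. Each server is joined to its lower left corner by a feasible path in the box of length $O(\Lambda\ell(M))$.
3. Any two servers $x,y$ are joined by a feasible path in the box of length $O(\Lambda^2U_{xy})$.

Plates placed later will not enter the box, so these paths remain feasible. The box of a leaf is a point.

Let $g=g(M)$. Let $k$ be the anchor of $M$ if it has one, and an owner otherwise. If $M$ has a second long member $i$, call a child *left* if its members $x$ have $U_{xi}<U_{ik}$. All other children are *right*. The child containing $i$ is left, and the child containing $k$ is right.

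Order the right children so that the child containing $k$ is first and the right children in every group are consecutive. This is possible because balls are disjoint or nested. Pack their boxes by Lemma 5, putting a leaf at the origin. The server of $k$ then lies on the line $y=0$. Pack the left children in the same way, starting with the child containing $i$, and rotate this packing by $180^\circ$ about $(0,g/2)$. The server of $i$ then lies on $y=g$. (If $g=0$, all children are leaves and there is nothing to pack.)

Place $P_i$ above $y=g$, facing down. If $k$ is an owner, place $P_k$ below $y=0$, facing up. The total height is $e(M)$.

The boxes of a group $S$ have total area $4A(S)$. By Test 2 and the definition of $g$,
$$\nu(4A(S))=O(K\rho(S)).\tag{3}$$
If $M$ has at least two children, they form a group. By (3) and Lemma 5(b), the packings and their paths then have $|x|=O(K\ell/b)$. The same is clear for a single child. The implied constant does not depend on $b$, and we now fix $b$ so large that this bound is at most $\ell$. Everything then fits in $|x|\le2\ell$, which gives Property 1.

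For Property 2, go from a server to the corner of its child's box, and then to $(0,0)$ or $(0,g)$ by Lemma 5(a). Continue along the side of the strip and the boundary of the new box. The steps after the first have length $O(\Lambda\ell)$. Since levels decrease geometrically, so does the whole path.

Property 3 is inherited when $x$ and $y$ lie in the same child. Otherwise, let $S$ be the group with $U(S)=U_{xy}$ that contains both children. By (1) and Property 2, each server reaches the corner of its child's box in length $O(\Lambda^2U_{xy})$.

Suppose the children are on the same side. All boxes between them belong to $S$. By Lemma 5(a), (1) and (3), the corners are joined by a path of length $O(\Lambda^2U_{xy})$.

Suppose instead that $x$ is on the left and $y$ is on the right. The ultrametric inequality shows that $U_{xi}$, $U_{ik}$ and $U_{ky}$ are all at most $U_{xy}$. By the previous case, the two corners reach $(0,g)$ and $(0,0)$ in length $O(\Lambda^2U_{xy})$. The segment between these points is feasible, and its length is at most $KU_{ik}$ by Test 3.

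Finally, the children of the root have no anchors. Pack them by Lemma 5, with each group consecutive and with $g$ equal to the sum of their widths. Then (3) holds by Test 2, and the same argument bounds the remaining distances. □

### 3.6 The Ultrametric Fails a Test

We must show that the computed heights are necessary, and express this by an inequality that is linear in $d$. Lemma 4 relates heights to distances multiplicatively, so we pass to a high root. Put $h=24\Lambda$ and $\eta=1/(2\Lambda)$. Then
$$(1+\eta)^h\le c_2,\qquad1+\eta\le2^{1/\Lambda},\qquad(1+\eta)\Big(1-\frac1{3\Lambda}\Big)\ge1.\tag{4}$$
Call an affine function $F(d)$ *admissible* if the coefficient of each $d_{xy}$ is nonpositive and $F(U)\ge1$. Write $F_+=\max(F,0)$.

**Lemma 7** *Suppose $U$ passes Test 1. For each proper module $M$ with $g(M)>0$, there is an admissible $F_M$ with $F_M(0)\le(2|M|)^{1/\Lambda}$ such that every layout satisfies*
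$$a_{i(M)}\ge\frac{g(M)}{\kappa}\,F_M(d)_+^{\,h}.$$

**Proof:** We use induction on the level.

*An inequality for groups.* Let $N$ be a proper module for which the lemma is known. Put $G_N=F_N$ if $g(N)\ge t(N)$, and $G_N\equiv1$ otherwise. In the first case $g(N)\ge e(N)/2$, and in the second $t_{i(N)}\ge e(N)/4$. In both cases $G_N$ is admissible, $G_N(d)\le(2|N|)^{1/\Lambda}\le2$ for $d\ge0$, and
$$E_{i(N)}\ge\frac{e(N)}{2\kappa}\,G_N(d)_+^{\,h}.\tag{5}$$

Let $S$ be a group with $A(S)>0$, and suppose the lemma is known for its proper modules. Sums over $N$ below range over these modules. Choose a plate $z$ in the union of $S$, and put
$$\pi_N=\frac{\ell(N)e(N)}{A(S)},\qquad\sigma_N=\frac{d_{z,i(N)}}{U(S)}.$$
Let $\xi_N$ be linear forms in $d$ with nonnegative coefficients and $\xi_N(U)\le32/(b\Lambda)$. Define
$$F=(1+\eta)\sum_N\pi_N\Big(G_N-\frac{6\sigma_N}{h}-2\xi_N\Big).\tag{6}$$
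Since $\sum\pi_N=1$ and $\sigma_N(U)\le1$, the last part of (4) shows that $F$ is admissible.

In a given layout, let $y_N=(1+\sigma_N)^{-3/h}$ if $\xi_N\le1$, and $y_N=0$ otherwise. Then $0\le1-y_N\le3\sigma_N/h+\xi_N$. Since $G_N\le2$, it follows that
$$y_N(G_N)_+\ge G_N-6\sigma_N/h-2\xi_N.$$
By (5), the convexity of $x^h$, and (4),
$$\sum_{N:\,\xi_N\le1}\frac{L_{i(N)}E_{i(N)}}{(1+\sigma_N)^3}\ \ge\ \frac{A(S)}{2\kappa}\sum_N\pi_N\big(y_N(G_N)_+\big)^h\ \ge\ \frac{A(S)}{2\kappa c_2}\,F(d)_+^{\,h}.\tag{7}$$

*The inductive step.* Start at $M_0=M$. While $g(M_n)$ is positive and is not attained by a group, pass to a child $M_{n+1}$ with $e(M_{n+1})=g(M_n)$. The process ends at a proper module $M_m$, and
$$g(M)=T+q,\qquad T=\sum_{n=1}^mt(M_n),\qquad q=g(M_m).$$
Write $i_n=i(M_n)$. There are two cases.

*Case 1: $T\ge g(M)/2$.* For $0\le n\le m$, put $\xi_n=64\,d_{i_ni_m}/L_{i_n}$. Since $i_m\in M_n$, we have $\xi_n(U)\le64/(b\Lambda)$. Define
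$$F_M=(1+\eta)\Big(1-\xi_0-\sum_{n=1}^m\frac{t(M_n)}{T}\,\xi_n\Big).$$
By (4), $F_M$ is admissible and $F_M(0)\le2^{1/\Lambda}$.

If $n<n'$ and $\xi_n,\xi_{n'}\le1$, the triangle inequality shows that $i_{n'}$ is nested in $i_n$. So when $\xi_0\le1$, repeated use of Lemma 3(a) gives
$$a_{i_0}\ge\sum_{n\ge1:\ \xi_n\le1}t_{i_n}\ge\frac12\sum_{n=1}^mt(M_n)(1-\xi_n).$$
Hence $a_{i_0}\ge Ty/2$ in every layout, where $y=(F_M)_+/(1+\eta)$ lies in $[0,1]$. Since $y\ge y^h\ge(F_M)_+^h/c_2$ and $\kappa=4c_2$, the required bound follows.

*Case 2: $q>g(M)/2$.* Then $q=A(S)/(K\rho(S))$ for a group $S$ in $M_m$. Let $F_M$ be the function (6) with $\xi_N=32\,d_{i_0,i(N)}/L_{i_0}$. This choice is allowed because $i(N)\in M$. If $\xi_N\le1$, then $i(N)$ is nested in $i_0$. By the second part of Lemma 4, with $r=U(S)$, and by (7),
$$a_{i_0}\ge\frac{A(S)}{2\kappa c_1c_2\,\rho(S)}(F_M)_+^h\ge\frac{Kg(M)}{4\kappa c_1c_2}(F_M)_+^h=g(M)(F_M)_+^h .$$
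It remains to bound $F_M(0)$. We have $e(N)\le q$ and $\ell(N)\le\rho(S)$, so $\pi_N\le1/K\le1/2$. The modules $N$ are disjoint subsets of $M$. By concavity,
$$F_M(0)\le2^{1/\Lambda}\Big(2\sum_N\pi_N|N|\Big)^{1/\Lambda}\le(2|M|)^{1/\Lambda}.\qquad\square$$

**Theorem 1** *Given plates and a rational ultrametric $U$, we can find in polynomial time one of the following:*

*(a) a layout with horizontal fronts and $d_{xy}=O(\Lambda^2U_{xy})$ for all $x,y$;*

*(b) a linear inequality that holds for the distance vector of every layout, with arbitrary orientations, and is violated by every vector $d$ with $0\le d\le U$.*

**Proof:** If all tests are passed, apply Lemma 6.

Suppose Test 1 fails, so that $B_i$ contains distinct plates $i,j,k$ of half-length at least $L_i$. By Lemma 2, every layout satisfies $d_{ij}+d_{ik}+d_{jk}\ge L_i/2$. At $U$, the left side is at most $3L_i/(b\Lambda)$.

Now assume that Test 1 is passed. We use $x^{1/h}\le1+(x-1)/h$ for $x\ge0$. If a group $S$ fails Test 2, take $F$ from (6) with all $\xi_N=0$. Lemma 4 and (7) give
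$$F_+^h\le\frac{2\kappa c_1c_2\,\rho(S)^2}{A(S)}\le\frac12.$$
So every layout satisfies $F(d)\le1-1/(2h)$.

If $M$ fails Test 3, let $i$ be its head and $k$ its other long member. Lemmas 3(b) and 7 give $(F_M)_+^h\le2\kappa d_{ik}/g(M)\le d_{ik}/(2U_{ik})$. So every layout satisfies
$$F_M(d)\le1+\frac1h\Big(\frac{d_{ik}}{2U_{ik}}-1\Big).$$
Admissible functions are at least $1$ on $0\le d\le U$, so both inequalities are violated there.

The heights and the functions are built by linear recursions over disjoint subtrees of the module tree. Their encoding lengths are therefore polynomial. □

### 3.7 The Algorithm

**Theorem 2** *For $p$ convex facilities with frontage $\gamma>0$ on an open floor, a deterministic polynomial-time algorithm finds a layout of cost $O(\gamma^{-1}\log^3p)\cdot\mathrm{OPT}$. All fronts in this layout are horizontal.*

**Proof:** By Lemma 1, it suffices to achieve the ratio $O(\log^3p)$ for plates. Removing plates does not increase distances, so we may treat the components of the graph of positive flows separately and place their layouts far apart. A component with at most two plates has a layout of cost zero.

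Assume then that the graph is connected and $p\ge3$. Let $W$ be the total flow and $w_{\min}$ the least positive flow. Applying Lemma 2 to a path of two edges, and placing the plates in a row, we get
$$\tfrac12w_{\min}\min_iL_i\le\mathrm{OPT}\le2W\sum_iL_i .$$
We try budgets $Z$, starting at the lower bound and doubling.

For each $Z$, run the ellipsoid method on the nonnegative vectors $d$ that satisfy the triangle inequalities and $\sum w_{ij}d_{ij}\le Z$. When it queries such a vector, add $Z/W$ to each coordinate and apply Result 1. This gives an ultrametric $U\ge d$ with $\sum w_{ij}U_{ij}=O(Z\log p)$.

The shifted coordinates lie between $Z/W$ and $2Z/w_{\min}$. Cap $U$ at the latter value and round it up to powers of two. It retains the stated properties, and its encoding length is now polynomial in the input, whatever the query. Apply Theorem 1. In case (a) we stop with a layout of cost $O(Z\log^3p)$. In case (b) we return the inequality, which $d$ violates.

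All returned inequalities have encoding length at most some polynomial $\phi$ in the input size. Consider the polyhedron defined by the initial constraints and by all inequalities of length at most $\phi$ that hold for every layout. Until we stop, our answers are those of a separation oracle for this polyhedron. If $Z>\mathrm{OPT}$, it is nonempty. By Result 2, we then either stop early or reach one of its points, and at such a point case (b) is impossible. We therefore stop in polynomial time with $Z\le2\,\mathrm{OPT}$. □

The argument following Lemma 1 does not use convexity. Applied to Theorem 2, it gives the following extension.

**Corollary 1** *Let the facilities have arbitrary shapes. Suppose we are given $\lambda$ and rectangles $R_i$ with $R_i\subseteq H_i\subseteq\lambda R_i$, where $s_i$ is the midpoint of a longest side of $R_i$ and the center of the dilation. Then the ratio $O(\lambda\log^3p)$ is attainable in polynomial time.*

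## 4 Limits of Approximation

**Theorem 3** *Fix $c\ge0$ and $\epsilon>0$. It is NP-hard to approximate* OPT *within the factor $p^c\gamma^{-(1-\epsilon)}$, even if each facility is convex and has at most four vertices.*

**Proof:** We reduce from 3-Partition, which is NP-complete with unary input (Garey and Johnson 1979). We are given integers $x_1,\dots,x_{3m}$ in $(B/4,B/2)$ with sum $mB$ and $m\ge3$. We must decide whether they split into $m$ sets of sum $B$. Put
$$n=5mB,\qquad u=2\pi/n,\qquad\zeta=u/(40m),\qquad\delta=2^{-n}.$$
Note that $\sin\zeta\ge n^{-2}$.

For an arc of directions $I\subset(0,\pi)$, move each end inward by between $\zeta$ and $2\zeta$, to the direction of a rational unit vector. Let $H(I)$ be the convex hull of these two vectors and $(\pm\delta,0)$, with its server at the origin. We call $I$ its *nominal arc*.

Create $m$ *pairs* of facilities, with nominal arcs $[Bu/2,5Bu/2]$ and $[\pi-5Bu/2,\pi-Bu/2]$. Create $3m$ *items*, with nominal arcs of length $x_ju$ centered at $\pi/2$. Then $p\le n$ and $\delta/2\le\gamma\le\delta$. The members of each pair have flow $1/\delta$. One member of the first pair also has flow $1$ to each facility outside that pair.

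When the members of a pair are placed front to front, their nominal arcs span the angle $5Bu=2\pi/m$. They leave a central *notch* of angle $Bu$, bisected by the common front line.

*Suppose the partition exists.* Choose orientations so that the nominal arcs tile the circle, with the items filling the notches. Put both servers of each pair at distance $\delta m$ from the origin, on the bisector of its notch. Put the server of each item at distance $R=\delta n^4$, in the central direction of its arc.

Each pair lies in its own sector of angle $2\pi/m$, and each item lies outside the open disc of radius $R$. Every facility lies within $2\delta m$ of the cone from the origin over its shortened arc. Since $(R/2)\sin\zeta>2\delta m$, its points at distance at least $R/2$ lie in the open cone over its nominal arc. So we have a layout.

Each server can be reached from the origin in length $O(R)$. For a pair, follow the bisector. For an item, follow the bisector of its notch, then the circle of radius $R/2$, then a radius. The cost is $O(\delta n^5)$.

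*Suppose some layout has cost at most $c_0\zeta$,* where $c_0$ is a small absolute constant. All servers are then within $2c_0\zeta$ of one another. The servers of a pair are at travel distance at most $c_0\zeta\delta$. The plates that Lemma 1 finds inside them have half-length $\Omega(\delta)$. By Lemma 3(b), their normals are opposite up to an angle less than $\zeta$.

Define the *core* of a facility to be its nominal arc, oriented as in the layout and shortened by $4\zeta$ at each end. For the second member of a pair, use the orientation exactly opposite to that of the first. If a unit vector $\omega$ is in the core of $H_i$, then $H_i$ contains the disc of radius $\frac14\sin\zeta$ about $s_i+\omega/4$. As the servers are close together, the cores must be pairwise disjoint.

The two cores of a pair have length $2Bu-8\zeta$ each. They enclose a notch of length $Bu+8\zeta$, which is too short for the core of another pair. The $m$ arcs spanned by the pairs are therefore disjoint. They leave a total of $8m\zeta$ uncovered, which is less than the length of any item's core. So the core of every item lies in a notch.

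The items in one notch satisfy $\sum(x_ju-8\zeta)\le Bu+8\zeta$. Since $8\zeta(3m+1)<u$, we get $\sum x_j\le B$. Thus the partition exists.

The gap between the two cases is $\Omega(2^n/n^7)$, which exceeds $p^c\gamma^{-(1-\epsilon)}$ for large $n$. □

The *minimum linear arrangement* problem asks for an ordering of the vertices of a weighted graph that minimizes the weighted sum of edge lengths. Raghavendra, Steurer and Tulsiani (2012) show that it has no constant-factor approximation if the Small-Set Expansion Hypothesis holds and P ≠ NP.

**Theorem 4** *Under the same assumptions, the layout problem has no constant-factor approximation, even for rectangles served at the midpoint of a long side.*

**Proof:** Fix $C\ge1$. Take a graph with $n$ vertices and a target $k$ that is at least its total edge weight. Represent each vertex by a plate with $L=1$ and $t=1/b$, and use the edge weights as flows. Add two plates of depth $1$ and half-length at least $bCn^2$, with flow $k$ between them. Give flow $k/n^2$ from the first of these to each small plate.

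Suppose there is an ordering of cost at most $k$. Let the two long plates face each other at distance $1/b$. Put the small plates in a row between them, starting at the servers and facing the first long plate. The cost is at most $4k$.

Conversely, take a layout of cost at most $Ck$. Every small plate is nested in the first long plate. By Lemma 3, they all lie in a strip of width $2C$. Order them by the projections of their servers along the strip. By area, the ranks of plates $x$ and $y$ differ by $O(C(d_{xy}+1))$. This ordering has cost $O(C^2k)$. A constant-factor approximation for layout would thus give one for linear arrangement. □

The restriction to an open floor is also needed. Let fixed rectangular barriers tile a very large square except for a row of $m$ slots of size $B\times1$ near its center, and put a user at a corner of a slot. Take a 3-Partition instance with all $x_j\ge2$, and facilities of size $x_j\times1$ served at the midpoint of a long side, each with unit flow to the user. They all fit in the slots if and only if the partition exists. Otherwise one lies outside the square. Hence, with fixed barriers and a user, no ratio polynomial in $p$ and $1/\gamma$ is attainable unless P = NP.

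## 5 Conclusion

We have studied the placement of arbitrarily many convex facilities, each with one server, on an open floor where they obstruct one another's traffic. The approximability is governed by the frontage at the servers. The ratio $O(\gamma^{-1}\log^3p)$ is attainable in polynomial time, and the exponent of $\gamma$ cannot be lowered unless P = NP. Two orientations suffice for this ratio.

The constants are large, and the algorithm is not meant for direct use. The best exponent of $\log p$ is not determined. Our guarantee also gives nothing for a server at a vertex, and it grows with the aspect ratio for a rectangle served on a short side. Theorem 3 relies on oblique shapes, so a polylogarithmic ratio for rectangles with arbitrary server positions remains possible.
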